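\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ts}{\theta_\star}
\newcommand{\that}{\hat\theta}
\newcommand{\tO}{\tilde O}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\tr}{\operatorname{tr}}

\title{Contexts can be Expensive: Batched Stochastic Contextual Bandits Need Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

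\begin{document}
\maketitle

\begin{abstract}
We study linear bandits in which the action set (the context) is drawn afresh in every round from an unknown distribution. Hanna, Yang and Fragouli showed that this problem reduces to a linear bandit with a fixed action set, even when the learner may see rewards and change its policy only $O(\log\log T)$ times in $T$ rounds. We show that the equivalence breaks down once memory is counted. In dimension $d$, with a fixed action set or a known context distribution, $O(\log\log T)$ batches and $\tO(d)$ bits give regret $\tO(d\sqrt T)$. With an unknown distribution, every learner that uses $B$ batches and $S\le d^2/B$ bits has regret $\Omega(T^{3/4})$ for all $T\ge d^4$. This holds with i.i.d.\ contexts, two actions per round and unlimited computation. For a bounded number of actions, both the exponent and the threshold are tight: $\tO(d)$ bits and $O(\log T)$ batches give regret $\mathrm{poly}(d)\,\tO(T^{3/4})$, and regret $\mathrm{poly}(d)\,\tO(\sqrt T)$ is attained along the whole curve $BS=\tilde\Theta(d^2)$, from nearly linear to nearly quadratic memory. As a consequence, no reduction from stochastic contexts to fixed action sets preserves regret, batches and memory together.
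\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Result & Contexts & Batches & Memory (bits) & Regret\\
\hline\hline
\cite{hyf} & i.i.d., unknown law & $O(\log\log T)$ & unrestricted & $\tO(d\sqrt T)$\\
\cite{hyf}, Prop.~\ref{prop:cheap} & fixed, or i.i.d.\ with known law & $O(\log\log T)$ & $\tO(d)$ & $\tO(d\sqrt T)$\\
\hline\hline
\textbf{Thm.~\ref{thm:lower}} & i.i.d., unknown law, $2$ actions & $B$ & $d^2/B$ & $\Omega(T^{3/4})$\\
\hline\hline
\textbf{Thm.~\ref{thm:upper}(i)} & i.i.d., unknown law, $K$ actions & $\tO(d/q)$ & $\tO(qd)$ & $\tO(K^2d^{5/2}\sqrt T)$\\
\textbf{Thm.~\ref{thm:upper}(ii)} & i.i.d., unknown law, $K$ actions & $O(\log T)$ & $\tO(d)$ & $\tO(K^2d^{3/2}T^{3/4})$\\
\hline
\end{tabular}
\caption{Expected regret in the batch protocol. Here $d$ is the dimension, $T$ is the horizon, and $q$ is any integer between $1$ and $d$. The lower bound holds for $T\ge d^4$, which is the range in which $T^{3/4}\ge d\sqrt T$.}\label{tab}
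\end{table}

In a linear bandit, a learner repeatedly picks an action $a_t$ from a fixed subset of $\R^d$ and receives a noisy reward with mean $\ip{a_t,\ts}$. In a stochastic contextual linear bandit, the set of available actions is redrawn in every round from a distribution $\calD$, as when a recommendation system meets a new user.

Hanna, Yang and Fragouli \cite{hyf} showed that the second problem can be treated as the first. A policy behaves like a single action, namely its expected feature vector under $\calD$. If $\calD$ is unknown, these vectors can be estimated while playing. The resulting algorithm has regret $\tO(d\sqrt T)$ and needs only $O(\log\log T)$ batches. The reduction has since been extended to adversarial losses \cite{erven} and to Markovian contexts \cite{markov}. Together with results such as \cite{lwz}, this suggests that stochastic contexts cost nothing, whether or not their distribution is known.

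The reduction does use one resource freely. It stores an estimated feature vector for every policy in an exponentially large net. Other batched contextual algorithms store covariance matrices or past contexts \cite{ruan}. With a fixed action set, about $d$ numbers are enough. Batches are used in large systems, where the difference between $d$ and $d^2$ matters, so it is natural to ask whether the extra storage is necessary. We prove that it is, and that going without it changes the exponent of the regret.

\subsection{Our Results}

\subsubsection*{The Separation}
We use the batch protocol of \cite{hyf}: the policies for a batch are chosen when it starts, and its rewards are revealed when it ends. We add one restriction. The learner keeps at most $S$ bits from one round to the next, and any record of past contexts counts toward this budget.

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:lower}]
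For $T\ge d^4$, every learner with $B$ batches and $S$ bits has regret $\Omega\big(e^{-O(BS/d^2)}\,T^{3/4}\big)$ on some instance with i.i.d.\ two-action contexts.
\end{theorem*}

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:upper}]
Suppose that contexts have a bounded number of actions. Up to logarithmic factors, regret $\mathrm{poly}(d)\sqrt T$ is achievable whenever $S\ge d$ and $BS\ge d^2$, and regret $\mathrm{poly}(d)\,T^{3/4}$ is achievable whenever $S\ge d$ and $B\ge\log T$.
\end{theorem*}

To our knowledge, this is the first separation between stochastic contexts and a fixed action set in the exponent of the regret under a memory constraint. It also separates the two cases treated in \cite{hyf}, since a known distribution needs no more memory than a fixed action set (Proposition~\ref{prop:cheap}).

\subsubsection*{Implications and Related Work}
Table~\ref{tab} summarizes the bounds.

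\medskip\noindent{\bf $\bullet$ Batches versus Memory.}\\
\underline{\bf Our Contribution [Corollary~\ref{cor:phase}].} With two actions, the exponent of $T$ in the minimax regret is $3/4$ below the curve $BS=d^2$ and $1/2$ above it.\\
\underline{\bf Related Work.} Without a memory limit, $O(\log\log T)$ batches suffice for multi-armed bandits \cite{gao} and for stochastic linear contexts \cite{ruan,hyf}. The closest work to ours is by Huang, Lyu, Zhu and Huang \cite{huang}. They show that near-optimal regret with $K$ independent arms requires $BS=\tilde\Omega(K)$, and they ask whether such a bottleneck exists in linear and contextual models. Lipschitz bandits are treated in \cite{lyu}. For linear bandits, the bound of \cite{huang} gives $BS=\tilde\Omega(d)$, the size of the unknown parameter. We find a second bottleneck at $d^2$, caused by the context distribution.

\medskip\noindent{\bf $\bullet$ Limits of Reductions and Sketches.}\\
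\underline{\bf Our Contribution [Corollary~\ref{cor:words}].} Regret $\mathrm{poly}(d)\sqrt T$ at long horizons requires $BS=\Omega(d^2\log T)$. With few batches, no compression of the covariance matrix to subquadratic size can retain this rate.\\
\underline{\bf Related Work.} Sketched linear bandit algorithms use subquadratic memory, with guarantees that depend on the spectrum of the data \cite{kcc}. Superlinear memory lower bounds are known for parity learning \cite{raz}, streaming linear prediction \cite{ssv,dks}, convex optimization \cite{marsden} and feasibility problems \cite{blanchard}. As in the last two works, our instances hide a random subspace that is too large to store. Our data are i.i.d., and the obstacle is different: the learner cannot describe a good exploration policy, even if it is shown $\calD$ between batches.

\medskip\noindent{\bf $\bullet$ Learning without Sharing Contexts.}\\
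\underline{\bf Our Contribution [Corollary~\ref{cor:broadcast}].} A server that knows $\calD$ and receives only rewards must broadcast $\tilde\Theta(d^2)$ bits to obtain regret $\mathrm{poly}(d)\sqrt T$.\\
\underline{\bf Related Work.} It was shown in \cite{hyf22} that such a server needs no information about the realized contexts. That work counts the bits sent to the server. Our bound concerns the bits sent by it.

\subsection{Technical Overview}
Our contexts offer the two actions $\pm x$. The vector $x$ lies close to a hidden subspace, and its deviation from that subspace is scaled by a small factor $\epsilon$. The parameter $\ts$ is orthogonal to the subspace. Ignoring powers of $d$, the gap between the two actions is therefore of order $\epsilon$.

By the time the rewards of a batch arrive, almost all of its contexts have been forgotten. We show that the learner is then effectively forced to use the reduction of \cite{hyf}: all it receives is a noisy copy of the mean reward of each policy.

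A policy that knows a normal vector of the hidden subspace can correlate with the deviation in that direction, and its mean reward is of order $\epsilon$. A policy that knows no such vector has correlation $O(\epsilon)$ with the deviation, so its mean reward is of order $\epsilon^2$. Such a signal takes $\epsilon^{-4}$ rounds to detect, while regret accumulates at rate $\epsilon$. This gives $T^{3/4}$.

The main difficulty is that policies are arbitrary functions of the memory, the time and the context, so they need not store normal vectors in any recognizable form. We prove that any $T$ policies described jointly by $BS$ bits are informative in only a small fraction of the directions when $BS\ll d^2$. The proof first conditions on a few projections of the hidden matrix, until every remaining projection is well spread. This is a real-valued form of the density restoration used in cryptography and communication complexity \cite{unruh,goos}. A second-moment computation, in the spirit of the leftover hash lemma \cite{ill}, then bounds a derivative of order $\Theta(d)$ of the context density. That bound loses a factor $e^{O(d)}$, which becomes a constant after interpolating down to the first derivative.

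The algorithm follows the same picture in reverse. It learns useful directions from the contexts alone, $q$ at a time, and spends one batch measuring $\ts$ along them.

\subsection{Paper organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} gives the hard instances, the algorithm and the main theorems, and Section~\ref{sec:imp} derives the corollaries. The appendices contain the full proofs.

\section{Notation and Models}\label{sec:model}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|v\|_M^2=v^\top Mv$. For a subspace $\Phi$, the projections onto $\Phi$ and onto its orthogonal complement are $P_\Phi$ and $P_\Phi^\perp$. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tO$ hides powers of $\log(dT)$, and of $\log K$ when contexts have at most $K$ actions.

\medskip\noindent\textbf{Contextual Linear Bandits.} In round $t\in[T]$, a compact set $\calA_t$ in the unit ball of $\R^d$ is drawn from $\calD$, independently of the past. The learner picks $a_t\in\calA_t$, and the reward is $r_t=\ip{a_t,\ts}+\eta_t$. Here $\|\ts\|\le1$, and $\eta_t$ is centered and $1$-sub-Gaussian given the past, $\calA_t$ and $a_t$. The regret is
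\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\calA_t}\ip{a,\ts}-\ip{a_t,\ts}\Big).
\]
A \emph{policy} maps each context to one of its actions.

\medskip\noindent\textbf{Batches and Memory.} A \emph{$(B,S)$-learner} has a state in $\{0,1\}^S$ and divides the horizon into at most $B$ batches.
\begin{itemize}
\item At the start of a batch, the state determines the length of the batch and a policy $\pi_t$ for each of its rounds.
\item In round $t$, the learner plays $\pi_t(\calA_t)$. It may update its state using $\calA_t$.
\item After the last round of the batch, its rewards are revealed, and the learner updates its state using them.
\end{itemize}
All these maps are arbitrary measurable functions. They may depend on $d$, $T$, $t$ and an infinite random string, none of which is charged to the memory. If $\calD$ is known, they may also depend on $\calD$.

\medskip\noindent\textbf{Assisted Learners.} Call the state just before the rewards of a batch are revealed the \emph{summary} of that batch. The \emph{transcript} is the list of starting states, summaries and rewards of the batches so far. For an \emph{assisted} $(B,S)$-learner, the update at the end of a batch may depend on $\calD$ and on the whole transcript. The other maps may not depend on $\calD$. Every learner for unknown $\calD$ is a special case.

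\section{The Memory Cost of Stochastic Contexts}\label{sec:main}

\subsection{Fixed Context or Known Distribution}
We start with the baseline. The algorithm is that of \cite{hyf}, and we only count its memory.

\begin{proposition}\label{prop:cheap}
Suppose that $\calD$ is known, or that all contexts equal one set, which need not be known in advance. Then there is a learner with $O(\log\log T)$ batches, $\tO(d)$ bits and $\E R_T=\tO(d\sqrt T)$.
\end{proposition}

\begin{proof}
Let $g(\theta)=\E[\arg\max_{a\in\calA_t}\ip{a,\theta}]$, and let $\Theta'$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points. By \cite[Proposition~1 and Appendix~B]{hyf}, the greedy policy for $\theta$ acts as the arm $g(\theta)$ of a linear bandit with $O(1)$-sub-Gaussian noise, and the best arm in $g(\Theta')$ is within $2/T$ of the optimal policy.

Run phased elimination on $g(\Theta')$. In batch $b$, take a design $\rho$ on the surviving arms that is $G$-optimal within a factor of two and has $\tO(d)$ support points \cite{lsw}. Pull each support point $x$ exactly $\lceil\rho(x)T_b\rceil$ times, where $T_b=T^{1-2^{-b}}$. With probability $1-1/T$, least squares then estimates every surviving arm to within $O(d\sqrt{\log T/T_b})$, in every batch. Since $T_{b+1}/\sqrt{T_b}=\sqrt T$, each of the $O(\log\log T)$ batches has regret $\tO(d\sqrt T)$.

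The learner stores only the pull counts and the average rewards of the support points, each to $O(\log(dT))$ bits. From these numbers it recomputes the surviving arms and the designs in every round. This is possible because $g$ is determined by $\calD$ in the first case and by the current context in the second.
\end{proof}

\subsection{Lower Bound for Unknown Distribution}\label{sec:lower}

\paragraph{The instances.} Let $m=\lfloor d/5\rfloor$ and $n=4m$. We use $n+m$ coordinates and set the rest to zero. An instance is given by a number $\epsilon\in(0,1]$, a vector $\phi\in\R^m$ with $\|\phi\|\le20$, and a matrix in
\[
\calG=\{G\in\R^{m\times n}:\|G\|\le2\sqrt n\}.
\]
Let $y$ be a standard Gaussian vector in $\R^n$ conditioned on $\|y\|\le2\sqrt n$. Let $z$ be independent of $y$ and uniform on the sphere of radius $\sqrt m$ in $\R^m$. The context is $\{x,-x\}$, the noise is standard Gaussian, and
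\begin{equation}\label{eq:inst}
x=\frac1{5\sqrt n}\Big(y,\ \frac{Gy}{\sqrt n}+\epsilon z\Big),\qquad
\ts=\frac1{50}\Big(-\frac{G^\top\phi}{\sqrt n},\ \phi\Big).
\end{equation}
Both vectors have norm at most one, and
\[
\ip{x,\ts}=\Delta\ip{z,\phi},\qquad\text{where }\Delta=\frac{\epsilon}{500\sqrt m}.
\]
The context distribution does not depend on $\phi$.

A policy is a \emph{sign rule} $\sigma:\R^{n+m}\to\{\pm1\}$, which plays $\sigma(x)x$. Its mean reward is $\Delta\ip{g_G(\sigma),\phi}$, where
\[
g_G(\sigma)=\E[\sigma(x)z]\in\R^m.
\]
This vector plays the role of the expected action in \cite{hyf}.

\begin{theorem}\label{thm:lower}
Let $d\ge80$, $T\ge d^4$ and $B,S\ge1$. For every assisted $(B,S)$-learner there is an instance of the form \eqref{eq:inst} on which
\[
\E R_T\ \ge\ c\,\exp\big(-C\,BS/d^2\big)\,T^{3/4}.
\]
\end{theorem}

\noindent\emph{Proof Outline.} Fix the random string. The learner can then produce at most $2^{BS}$ sequences of sign rules. Lemma~\ref{lem:few} shows that for most $G$ the following holds for all these sequences: the vectors $g_G(\sigma_t)$ are on average very close to a subspace of dimension $m/16$. Lemma~\ref{lem:ideal} shows that the transcript is close in distribution to that of a linear bandit with actions $g_G(\sigma_t)$. In that bandit, a Gaussian prior on $\phi$ keeps most of its variance until the end, so the regret is $\Omega(\Delta T)$. The full proof is in Appendix~\ref{app:lower}.\hfill$\square$

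\subsection{Algorithms for Unknown Distribution}\label{sec:alg}
Suppose now that every context is a list of at most $K$ actions. Algorithm~\ref{alg} runs in phases. Each completed phase leaves a rule that removes some actions from any given context. Applying these rules in order leaves the \emph{survivors} of the context, and only survivors are played.

\paragraph{Differences and weights.} Given a context, draw two indices independently and uniformly from $[K]$. If they name survivors $a$ and $a'$, put $x=(a-a')/2$. Otherwise put $x=0$. Within a phase these vectors are i.i.d. For $\lambda\in(0,1]$ and a weight function $w\ge1$, define
\[
H=\E\big[xx^\top/w(x)\big],\qquad M=H+\lambda I.
\]
The algorithm never stores these matrices. It first finds $w$ with $w(x)\ge\|x\|_{M^{-1}}$ for nearly all $x$ and $\E w(x)=O(d)$. This step is the Lewis weight iteration of Cohen and Peng \cite{cp}, with norms estimated by random projections as in \cite{ss}.

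\paragraph{Subroutines.} The first two subroutines use only contexts. While they run, the learner plays the first survivor.
\begin{itemize}
\item $\textsc{Solve}(\xi)$ approximates $M^{-1}\xi$ by stochastic gradient descent (Lemma~\ref{lem:solve}).
\item $\textsc{Sample}(q)$ returns a $d\times q$ matrix whose columns behave like independent draws from $N(0,M^{-1})$ (Lemma~\ref{lem:sample}).
\item $\textsc{Test}(\psi,\that,N)$ takes a function $\psi$ with values in $[-1,1]$. For $N$ rounds it plays $a$ with probability $(1+\psi(x))/2$ and $a'$ otherwise. If the indices do not name two survivors, it plays the first survivor. It then does the same for $N$ rounds with $-\psi$. It returns half the difference between the two averages of $r_t-\ip{a_t,\that}$.
\end{itemize}
A test never has to match a reward with its context. The terms $\ip{a_t,\that}$ are summed during the batch, and the rewards are summed when it ends.

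Below, $L=\log(2KdT)$, and $q_0=\Theta(L)$, $\ell=\Theta(\sqrt L)$ and $\tau=\Theta(1/(d+q))$ are as in Lemma~\ref{lem:sample}. If $q<q_0$, we replace $q$ by $q_0$. Version (i) is a block form of the randomized Kaczmarz method \cite{sv}, run in the norm of $M$.

\begin{algorithm}
\caption{Batched elimination with bounded memory}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,2,\dots$}
\State Set $\lambda=4^{-j}$, $w\equiv2^j$ and $\that=0$.
\For{$j$ iterations, all in one batch}
\State $U\gets\textsc{Sample}(q_0)$, and $w(x)\gets\min\{w(x),\,1+3\|U^\top x\|/\sqrt{q_0}\}$.
\EndFor
\If{running version (i)}
\For{$\lceil C(1+d/q)L\rceil$ iterations, of two batches each}
\State $U=[u_1,\dots,u_q]\gets\textsc{Sample}(q)$.
\State Let $\psi_i(x)$ be $\ip{x,u_i}/(\ell\,w(x))$, clipped to $[-1,1]$.
\State $b_i\gets\ell\cdot\textsc{Test}(\psi_i,\that,\lceil CL^2/\lambda\rceil)-\lambda\ip{u_i,\that}$ for all $i\in[q]$.
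\State $\that\gets\that+\tau Ub$.
\EndFor
\Else\ (version (ii), two batches)
\State $b_i\gets\textsc{Test}(x\mapsto x_i/w(x),\,0,\,\lceil CdL/\lambda^2\rceil)$ for all $i\in[d]$.
\State $\that\gets\textsc{Solve}(b)$.
\EndIf
\State Store $w$ and $\that$. In later phases, remove a survivor $a$ if some survivor $a'$ has
\Statex \hspace{3em}$\ip{x,\that}>C\sqrt{\lambda L}\,w(x)$, where $x=(a'-a)/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\calD$ be an unknown distribution over contexts with at most $K$ actions.
\begin{enumerate}
\item[(i)] For every $q\in[d]$, version (i) of Algorithm~\ref{alg} uses $\tO(d/q)$ batches and $\tO(qd)$ bits, and has $\E R_T=\tO(K^2d^{5/2}\sqrt T)$.
\item[(ii)] Version (ii) uses $O(\log T)$ batches and $\tO(d)$ bits, and has $\E R_T=\tO(K^2d^{3/2}T^{3/4})$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Outline.} Both versions end a phase with $\|\that-\ts\|_M=\tO(\sqrt\lambda)$. By the properties of $w$, the regret per round in the next phase is then $\tO(K^2d\sqrt\lambda)$. A phase takes $\tO(d^3/\lambda)$ rounds in version (i). It takes $\tO(d^2/\lambda^2)$ rounds in version (ii), which measures along the coordinate axes. The full proof is in Appendix~\ref{app:upper}.\hfill$\square$

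\section{Implications}\label{sec:imp}

\subsection{Batches versus Memory}
Let $R^*(d,T,B,S)$ be the minimax expected regret of $(B,S)$-learners over instances with i.i.d.\ two-action contexts of unknown law.

\begin{corollary}\label{cor:phase}
Fix $b>0$, $s>1$ and $h\ge4$, and let $B=\lceil d^b\rceil$, $S=\lceil d^s\rceil$ and $T=\lceil d^h\rceil$. For all sufficiently large $d$,
\[
cT^{3/4}\le R^*\le d^2\,T^{3/4}\quad\text{if }b+s<2,\qquad\qquad
c\sqrt T\le R^*\le d^3\sqrt T\quad\text{if }b+s>2.
\]
\end{corollary}
\begin{proof}
The first case follows from Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}(ii). In the second case, choose $\kappa\in[0,1]$ with $1-b<\kappa<s-1$ and apply Theorem~\ref{thm:upper}(i) with $q=\lceil d^\kappa\rceil$. The bound $c\sqrt T$ is the usual one for two arms.
\end{proof}

\subsection{Limits of Reductions and Sketches}

\begin{corollary}\label{cor:words}
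Fix $a,\delta>0$. Let $d$ be sufficiently large and $T\ge d^{\max\{4,\,2a/\delta\}}$. If an assisted $(B,S)$-learner has expected regret at most $d^aT^{3/4-\delta}$ on all two-action instances, then $BS\ge c\,\delta\,d^2\log T$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $c\exp(-CBS/d^2)\le d^aT^{-\delta}\le T^{-\delta/2}$.
\end{proof}

By Proposition~\ref{prop:cheap}, linear bandits can be solved with $BS=\tO(d)$. So any reduction from stochastic contexts to linear bandits that loses at most a factor $\mathrm{poly}(d,\log T)$ in regret must increase $BS$ by a factor $\tilde\Omega(d)$.

\subsection{Learning without Sharing Contexts}
Consider a server that knows $\calD$, has unlimited memory and receives every reward, but never sees a context. The agents see the contexts and run a program that does not depend on $\calD$. The server makes $B$ broadcasts of $S$ bits each. A broadcast determines the time of the next one and the policies used until then.

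\begin{corollary}\label{cor:broadcast}
In this model, $\tO(d^2)$ broadcast bits in total suffice for regret $\tO(d\sqrt T)$. Under the conditions of Corollary~\ref{cor:words}, regret $d^aT^{3/4-\delta}$ requires $c\,\delta\,d^2\log T$ bits in total.
\end{corollary}
\begin{proof}
The server can run the algorithm of Proposition~\ref{prop:cheap} and broadcast the $\tO(d)$ net points and pull counts of each design. Conversely, the system is an assisted $(B+1,S)$-learner whose first batch is empty.
\end{proof}

\section{Conclusions}
In batch learning, an unknown context distribution raises the required product of batches and memory from about $d$ to about $d^2$. Below that threshold the regret grows as $T^{3/4}$.

Our bounds match in the exponent of $T$ and, up to logarithms, in the threshold. They do not match in the power of $d$ in the regret, and our algorithms pay a factor $K^2$ for $K$ actions. The lower bound also uses both features of the batch protocol. It does not cover learners that may change their policy within a batch, or that are given a free log of the contexts together with the rewards.

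\begin{thebibliography}{99}\small
\bibitem{hyf} O.~A. Hanna, L.~F. Yang and C.~Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. \emph{COLT}, 2023. arXiv:2211.05632.
\bibitem{erven} T.~van Erven, J.~Mayo, J.~Olkhovskaya and C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. \emph{NeurIPS}, 2025. arXiv:2508.11931.
\bibitem{markov} K.~Buyukkalayci, O.~Hanna and C.~Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.
\bibitem{lwz} H.~Liu, C.-Y. Wei and J.~Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. \emph{NeurIPS}, 2023.
\bibitem{ruan} Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem{gao} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
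\bibitem{huang} R.~Huang, Z.~Lyu, X.~Zhu and Z.~Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem{lyu} Z.~Lyu and Z.~Huang. Memory--batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.
\bibitem{kcc} I.~Kuzborskij, L.~Cella and N.~Cesa-Bianchi. Efficient linear bandits through matrix sketching. \emph{AISTATS}, 2019.
\bibitem{raz} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{ssv} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{dks} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
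\bibitem{blanchard} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. \emph{FOCS}, 2024.
\bibitem{hyf22} O.~A. Hanna, L.~F. Yang and C.~Fragouli. Learning from distributed users in contextual linear bandits without sharing the context. \emph{NeurIPS}, 2022.
\bibitem{unruh} D.~Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\bibitem{goos} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{STOC}, 2015.
\bibitem{ill} R.~Impagliazzo, L.~Levin and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{cp} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
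\bibitem{ss} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{STOC}, 2008.
\bibitem{sv} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 2009.
\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{kolm} A.~N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Amer. Math. Soc. Translations}, 1949.
\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
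\end{thebibliography}

\newpage
\appendix
\begin{center}{\bf\Large Appendices}\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{theorem*}[Restatement of Theorem~\ref{thm:lower}]
Let $d\ge80$, $T\ge d^4$ and $B,S\ge1$. Every assisted $(B,S)$-learner has $\E R_T\ge c\exp(-CBS/d^2)\,T^{3/4}$ on some instance of the form \eqref{eq:inst}.
\end{theorem*}

We use the notation of Section~\ref{sec:lower}, so $m\ge16$ and $n=4m$. Let $\gamma$ and $\gamma_n$ be the standard Gaussian measures on $\R^{m\times n}$ and $\R^n$. We rely on three known facts.
\begin{itemize}
\item[(F1)] A standard Gaussian $m\times n$ matrix has norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. In particular, $\gamma(\calG)\ge1-e^{-m/2}$.
\item[(F2)] (Landau--Kolmogorov inequality \cite{kolm}.) If $F:\R\to[-1,1]$ is $m$ times continuously differentiable, then $\|F'\|_\infty\le2\|F^{(m)}\|_\infty^{1/m}$.
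\item[(F3)] If $\E e^{s\xi}\le e^{vs^2/2}$ for all real $s$, then $\E[(\E[\xi\mid Y])^2]\le2v\,I(\xi;Y)$ for every random variable $Y$. This follows from the Donsker--Varadhan formula, applied to each conditional law of $\xi$.
\end{itemize}

\subsection{Policies are weak in directions that they do not know}

Let $\Phi$ be a proper subspace of $\R^m$. Call a probability measure $\mu$ on $\calG$ \emph{$(\Phi,\Lambda)$-spread} if the following two conditions hold for $G\sim\mu$:
\begin{itemize}
\item $P_\Phi G$ is almost surely constant;
\item for every unit vector $u\perp\Phi$, the law of $G^\top u$ is at most $\Lambda\gamma_n$.
\end{itemize}

\begin{lemma}\label{lem:smooth}
If $\mu$ is $(\Phi,\Lambda)$-spread, then for every sign rule $\sigma$ and every unit vector $v\perp\Phi$,
\[
\E_{G\sim\mu}\ip{g_G(\sigma),v}\le C\epsilon\sqrt m\,\Lambda^{1/(2m)}.
\]
\end{lemma}

\begin{proof}
Identify $\Phi^\perp$ with $\R^p$, where $1\le p\le m$. For fixed $y$, let $\nu_y$ be the law of $P_\Phi^\perp Gy/\sqrt n$ under $G\sim\mu$. It is supported in the ball of radius $4\sqrt n$.

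\emph{Step 1: Fourier decay.} Let $G,G'$ be independent with law $\mu$. For $\omega\in\Phi^\perp$,
\[
|\hat\nu_y(\omega)|^2=\E_{G,G'}\exp\big(i\ip{(G-G')^\top\omega,\,y}/\sqrt n\big).
\]
This expression is nonnegative for every $y\in\R^n$, and the law of $y$ is at most $2\gamma_n$. Integrating in $y$, and then applying the spread condition to $G$ with $G'$ fixed, we get
\begin{align*}
\E_y|\hat\nu_y(\omega)|^2
&\le2\,\E_{G,G'}\exp\Big(-\frac{\|(G-G')^\top\omega\|^2}{2n}\Big)\\
&\le2\Lambda\sup_{b\in\R^n}\E_{\zeta\sim\gamma_n}\exp\Big(-\frac{\|\omega\|^2\|\zeta-b\|^2}{2n}\Big)
=2\Lambda\Big(1+\frac{\|\omega\|^2}{n}\Big)^{-2m}.
\end{align*}
Let $\kappa_p\le(2\pi e/p)^{p/2}$ be the volume of the unit ball of $\R^p$. Splitting at the unit sphere gives $\int_{\R^p}(1+\|s\|^2)^{-m}ds\le\kappa_p+\kappa_p\,p/(2m-p)\le2\kappa_p$. Hence
\begin{equation}\label{eq:sob}
\E_y\int_{\R^p}(n+\|\omega\|^2)^m\,|\hat\nu_y(\omega)|^2\,d\omega\le4\Lambda\,n^{m+p/2}\kappa_p.
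\end{equation}

\emph{Step 2: a derivative of high order.} By \eqref{eq:sob}, for almost every $y$ the measure $\nu_y$ has a density with $m$ weak derivatives in $L^2$. We also denote this density by $\nu_y$. Cauchy--Schwarz on its support and Plancherel's identity give, for every $j\le m$,
\begin{equation}\label{eq:high}
\E_y\|\partial_v^j\nu_y\|_{L^1}^2
\le\kappa_p(4\sqrt n)^p\cdot(2\pi)^{-p}\cdot4\Lambda\,n^{m+p/2}\kappa_p
\le4\Lambda\,n^m\Big(\frac{4en}{p}\Big)^p
\le4\Lambda\,(16en)^m.
\end{equation}
The last step uses that $(4en/p)^p$ increases in $p$ for $p\le m$, and that $n=4m$.

\emph{Step 3: interpolation.} For $s\in\R^m$, define
\[
F_s(t)=\E_{y,G}\ \sigma\Big(\frac1{5\sqrt n}\Big(y,\ \frac{Gy}{\sqrt n}+s+tv\Big)\Big).
\]
Given $y$, the vector $P_\Phi Gy$ is constant. So $F_s(t)$ is the average over $y$ of the integral of a $\pm1$-valued function, which does not depend on $t$, against $\nu_y(\cdot-tv)$. By \eqref{eq:high}, $F_s$ is $m$ times continuously differentiable, and $\|F_s^{(m)}\|_\infty\le2\sqrt\Lambda\,(16en)^{m/2}$. By (F2), every $F_s$ is Lipschitz with constant $C\sqrt m\,\Lambda^{1/(2m)}$.

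Write $z=z'+\ip{z,v}v$. Given $z'$, the coefficient $\ip{z,v}$ is symmetric. Therefore
\[
\E_\mu\ip{g_G(\sigma),v}
=\E_z\Big[\ip{z,v}\Big(F_{\epsilon z'}\big(\epsilon\ip{z,v}\big)-F_{\epsilon z'}(0)\Big)\Big]
\le C\epsilon\sqrt m\,\Lambda^{1/(2m)}\,\E\ip{z,v}^2.
\]
Since $\E\ip{z,v}^2=1$, the lemma follows.
\end{proof}

\subsection{A short description knows few directions}

For a sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_T)$ of sign rules, let
\[
\tail_k(G,\boldsymbol\sigma)=\min_{\dim\Phi\le k}\ \sum_{t=1}^T\|P_\Phi^\perp g_G(\sigma_t)\|^2.
\]
This is the sum of all but the $k$ largest eigenvalues of $\sum_tg_G(\sigma_t)g_G(\sigma_t)^\top$.

\begin{lemma}\label{lem:few}
There is a universal constant $C_1$ such that, for every $\boldsymbol\sigma$, every $\alpha\ge1$ and every integer $1\le k\le m$,
\[
\gamma\big\{G\in\calG:\ \tail_k(G,\boldsymbol\sigma)>C_1e^{\alpha}\epsilon^2mT\big\}\le e^{-\alpha km}.
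\]
\end{lemma}

\begin{proof}
Call this set $\calB$, and suppose that $\gamma(\calB)>e^{-\alpha km}$.

\emph{Step 1: $\calB$ supports a spread measure.} Let $Z\sim\gamma$. For a subspace $\Phi$ and a matrix $G_0$ with columns in $\Phi$, define
\[
\rho(\Phi,G_0)=\Pr[G_0+P_\Phi^\perp Z\in\calB].
\]
Call $\rho(\Phi,G_0)\,e^{-\alpha m\dim\Phi}$ the score of the pair. The pair $(\{0\},0)$ has score $\gamma(\calB)$. So we can choose a pair whose score is at least $\gamma(\calB)$ and also at least half of the supremum of all scores. Since $\rho\le1$, this pair has $\dim\Phi<k$.

Let $\mu$ be the law of $G_0+P_\Phi^\perp Z$ conditioned to lie in $\calB$. Under $\mu$ we have $P_\Phi G=G_0$. Take a unit vector $u\perp\Phi$. By Bayes' rule, the density of $G^\top u$ with respect to $\gamma_n$ at a point $b$ is
\[
\frac{\rho(\Phi+\R u,\ G_0+ub^\top)}{\rho(\Phi,G_0)}.
\]
By the choice of the pair, this ratio is at most $\Lambda:=2e^{\alpha m}$. Hence $\mu$ is $(\Phi,\Lambda)$-spread.

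\emph{Step 2: a tail bound under $\mu$.} Fix a sign rule $\sigma$, a unit vector $v\perp\Phi$ and $s>0$. Suppose that the event $\ip{g_G(\sigma),v}\ge s$ has probability $p>0$ under $\mu$. Conditioning $\mu$ on this event gives a $(\Phi,\Lambda/p)$-spread measure. By Lemma~\ref{lem:smooth}, $s\le C\epsilon\sqrt m\,(\Lambda/p)^{1/(2m)}$. Equivalently,
\[
p\le2\,\big(C^2e^\alpha\epsilon^2m/s^2\big)^m.
\]
The unit sphere of $\Phi^\perp$ has a $1/2$-net with at most $5^m$ points. A union bound over this net gives, for all $r>0$,
\[
\mu\big(\|P_\Phi^\perp g_G(\sigma)\|^2\ge r\big)\le(a/r)^m,\qquad\text{where }a=40\,C^2e^\alpha\epsilon^2m.
\]
Integrating, $\E_\mu\|P_\Phi^\perp g_G(\sigma)\|^2\le a+a/(m-1)\le2a$.

\emph{Step 3.} Summing over $\sigma_1,\dots,\sigma_T$ gives $\E_\mu\tail_k(G,\boldsymbol\sigma)\le2aT$. With $C_1=80C^2$, this contradicts $\mu(\calB)=1$.
\end{proof}

\subsection{The learner faces a linear bandit}

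Fix $G$ and the random string of the learner. The sign rule $\sigma_t$ is then determined by the state at the start of its batch. Write $g_t=g_G(\sigma_t)$.

Let $\mathbb P_\phi$ be the law of the final transcript. Let $\mathbb Q_\phi$ be its law in an \emph{ideal experiment}. In that experiment the contexts and the learner's maps are unchanged, but the reward of round $t$ is $\Delta\ip{g_t,\phi}+\eta_t$. The ideal experiment is defined for every $\phi\in\R^m$.

The next lemma says that each stored bit about the contexts reveals only $O(\Delta^2)$ bits about the rewards. It is a strong data processing bound of the kind used for distributed estimation of correlations \cite{hadar}.

\begin{lemma}\label{lem:ideal}
If $\|\phi\|\le20$ and $\Delta\le c$, then $\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb Q_\phi)\le C(\Delta^2BS+\Delta^4T)$.
\end{lemma}

\begin{proof}
Condition on the transcript up to the start of a batch, and let $t$ range over the rounds of that batch. In the real experiment,
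\[
r_t=\Delta\ip{g_t,\phi}+\Delta\xi_t+\eta_t,\qquad\text{where }\xi_t=\sigma_t(x_t)\ip{z_t,\phi}-\ip{g_t,\phi}.
\]
The $\xi_t$ are independent and centered, and they are sub-Gaussian with a universal constant.

The summary $W$ of the batch is a function of its contexts, so it has the same law in both experiments. Let $Y_t$ consist of $W$ and the rewards of the batch before round $t$. By the chain rule, the batch contributes
\[
\sum_t\E\ \mathrm{KL}\big(\mathrm{Law}(\Delta\xi_t+\eta_t\mid Y_t)\ \big\|\ N(0,1)\big).
\]
Let $\xi_t'$ be a conditionally independent copy of $\xi_t$ given $Y_t$. We bound KL by the $\chi^2$ divergence, which for this Gaussian mixture equals $\E[e^{\Delta^2\xi_t\xi_t'}\mid Y_t]-1$. Using $e^s\le1+s+s^2e^{|s|}$, the $t$-th term is at most
\[
\Delta^2\,\E\big[(\E[\xi_t\mid Y_t])^2\big]+\Delta^4\,\E\big[(\xi_t\xi_t')^2e^{\Delta^2|\xi_t\xi_t'|}\big].
\]
By $2|\xi_t\xi_t'|\le\xi_t^2+(\xi_t')^2$ and Cauchy--Schwarz, the second expectation is at most $\E[\xi_t^4e^{\Delta^2\xi_t^2}]\le C$.

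By (F3), the first expectation is at most $C\,I(\xi_t;Y_t)$. The earlier rewards are functions of $\xi_{<t}$ and independent noise, so
\[
I(\xi_t;Y_t)\le I(\xi_t;W,\xi_{<t})=I(\xi_t;W\mid\xi_{<t}).
\]
These terms sum to at most the entropy of $W$, which is at most $S$. Summing over the batches completes the proof.
\end{proof}

\subsection{Completing the proof}

For a small universal constant $c_0$, set
\[
k=\lfloor m/16\rfloor,\qquad\alpha=1+\frac{BS}{km},\qquad\Delta=c_0\,e^{-\alpha/4}\,T^{-1/4},\qquad\epsilon=500\sqrt m\,\Delta.
\]
Since $T\ge d^4$, we have $\epsilon\le1$ when $c_0$ is small.

\emph{Good matrices.} Fix the random string. The starting states of the batches determine the batch lengths and all the sign rules, through maps that do not depend on $G$. So the realized sequence $\boldsymbol\sigma$ belongs to a fixed family of at most $2^{BS}$ sequences, in both experiments.

Call $G\in\calG$ \emph{good} if $\tail_k(G,\boldsymbol\sigma)\le C_1e^\alpha\epsilon^2mT$ for every sequence in this family. By (F1) and Lemma~\ref{lem:few}, the good matrices have $\gamma$-measure at least
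\[
1-e^{-m/2}-2^{BS}e^{-km-BS}\ge\tfrac12.
\]
Fix a good $G$, and draw $\phi\sim N(0,I/m)$.

\emph{Regret in terms of the transcript.} Let $\beta$ be the expected absolute value of a coordinate of $z$, so that $\sqrt{2/\pi}\le\beta\le1$. Every sign rule has $\|g_G(\sigma)\|\le\beta$, and the optimal mean reward is $\Delta\beta\|\phi\|$. Since $x_t$ is independent of $\sigma_t$, the expected regret given $\phi$ equals $\Delta T\,\E_{\mathbb P_\phi}\calL$, where
\[
\calL=\frac1T\sum_{t=1}^T\big(\beta\|\phi\|-\ip{g_t,\phi}\big)\in[0,\,2\|\phi\|].
\]

\emph{The ideal experiment.} Here the likelihood of the transcript depends on $\phi$ only through the Gaussian reward densities. The posterior of $\phi$ is therefore Gaussian with covariance $(mI+\Delta^2\sum_tg_tg_t^\top)^{-1}$. Let $\hat\phi$ be its mean, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\sum_tg_tg_t^\top$. Since $\E\|\phi\|^2=1$,
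\[
\E_{\mathbb Q}\|\hat\phi\|^2
=\frac1m\,\E_{\mathbb Q}\sum_{i=1}^m\frac{\Delta^2\lambda_i}{m+\Delta^2\lambda_i}
\le\frac km+\frac{\Delta^2\cdot C_1e^\alpha\epsilon^2mT}{m^2}
\le\frac1{16}+500^2C_1c_0^4\le\frac18.
\]
Each $g_t$ is a function of the transcript, so $\E_{\mathbb Q}\ip{g_t,\phi}=\E_{\mathbb Q}\ip{g_t,\hat\phi}\le\beta/\sqrt8$. Also $\E\|\phi\|\ge\E\|\phi\|_1/\sqrt m=\sqrt{2/\pi}$. Hence
\[
\E_{\mathbb Q}\calL\ge\sqrt{2/\pi}\,\big(\sqrt{2/\pi}-1/\sqrt8\big)\ge\tfrac13.
\]
The event $\|\phi\|>20$ contributes at most $2\,\E\|\phi\|^2/20=1/10$ to this expectation.

\emph{The real experiment.} We have $\Delta^4T\le c_0^4$ and $\Delta^2BS\le c_0^2\,\alpha e^{-\alpha/2}\,km/d^2\le c_0^2$. By Lemma~\ref{lem:ideal} and Pinsker's inequality, $\mathbb P_\phi$ and $\mathbb Q_\phi$ are within $1/400$ in total variation whenever $\|\phi\|\le20$, provided $c_0$ is small. For such $\phi$ we have $0\le\calL\le40$. Therefore
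\[
\E_{\mathbb P}\big[\calL\,\mathbf 1\{\|\phi\|\le20\}\big]\ge\tfrac13-\tfrac1{10}-\tfrac1{10}\ge\tfrac1{10}.
\]
Now average over $G\sim\gamma$ and over the random string. Some fixed $G\in\calG$ and some fixed $\phi$ with $\|\phi\|\le20$ must satisfy $\E R_T\ge\Delta T/20$. Since $km\ge cd^2$, this is the claimed bound.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{theorem*}[Restatement of Theorem~\ref{thm:upper}]
Version (i) of Algorithm~\ref{alg} uses $\tO(d/q)$ batches and $\tO(qd)$ bits, and has $\E R_T=\tO(K^2d^{5/2}\sqrt T)$. Version (ii) uses $O(\log T)$ batches and $\tO(d)$ bits, and has $\E R_T=\tO(K^2d^{3/2}T^{3/4})$.
\end{theorem*}

Phase $j$ lasts at least $4^j$ rounds unless the horizon ends first. So there are $O(\log T)$ phases, and $\lambda\ge1/(4T)$ throughout. Recall that $L=\log(2KdT)$. In this appendix, \emph{with high probability} means with conditional probability at least $1-e^{-40L}$ given the past. We first analyze exact arithmetic, and treat rounding at the end.

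Given $w$, each context yields a vector $y=x/\sqrt{w(x)}$ with $\|y\|\le1$ and $\E yy^\top=H$. Note that $\lambda I\preceq M\preceq2I$.

\subsection{The subroutines}

$\textsc{Solve}(\xi)$ has a radius $R$, a step size $h\le1/16$ and a length $N$. It starts at $u_1=0$. It obtains $u_{t+1}$ by projecting $u_t-hs_t$ onto the ball of radius $R$, where $s_t=(y_ty_t^\top+\lambda I)u_t-\xi$. It returns the average $\bar u$ of $u_1,\dots,u_N$.

\begin{lemma}\label{lem:solve}
Let $u^*=M^{-1}\xi$. If $\|u^*\|\le R$, then with high probability
\[
\|\bar u-u^*\|_M^2\le C\Big(h\|u^*\|_M^2+\frac{R^2L}{hN}\Big).
\]
\end{lemma}

\begin{proof}
Let $e_t=u_t-u^*$ and $V=\sum_t\|e_t\|_M^2$. We have $s_t=Me_t+(y_ty_t^\top-H)u_t$ and $\|s_t\|\le4R$.

Given the past, $\ip{s_t,e_t}$ has mean $\|e_t\|_M^2$ and variance at most $R^2\|e_t\|_M^2$. The conditional mean of $\|s_t\|^2$ is at most $2\|e_t\|_M^2+\|u_t\|_M^2\le4\|e_t\|_M^2+2\|u^*\|_M^2$. Both quantities are bounded by $16R^2$. By Freedman's inequality \cite{freedman}, with high probability
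\[
V\le2\sum_t\ip{s_t,e_t}+CR^2L,\qquad\sum_t\|s_t\|^2\le8V+4N\|u^*\|_M^2+CR^2L.
\]
Summing the inequalities $\|e_{t+1}\|^2\le\|e_t-hs_t\|^2$ gives $2\sum_t\ip{s_t,e_t}\le R^2/h+h\sum_t\|s_t\|^2$. Since $8h\le1/2$, these three bounds give $V\le C(hN\|u^*\|_M^2+R^2L/h)$. Finally, $\|\bar u-u^*\|_M^2\le V/N$ by convexity.
\end{proof}

$\textsc{Sample}(q)$ first reads $N_0=\lceil CL/\lambda\rceil$ contexts and forms
\[
\xi_i=\frac1{\sqrt{N_0}}\sum_{t=1}^{N_0}\zeta_{it}\,y_t+\sqrt\lambda\,\zeta_{i0},\qquad i\in[q].
\]
Here the scalars $\zeta_{it}$ and the vectors $\zeta_{i0}$ are independent standard Gaussians. It then runs $\textsc{Solve}(\xi_i)$ for all $i$ in parallel on fresh contexts, and returns the results as the columns of $U$.

\begin{lemma}\label{lem:sample}
Let $q_0=\lceil CL\rceil$ and $q_0\le q\le d+q_0$. With suitable parameters, $\textsc{Sample}(q)$ reads $\tO(d^2/\lambda)$ contexts and stores $O(q)$ vectors. For each fixed $v\in\R^d$, the matrix $V=M^{1/2}U$ satisfies, with high probability,
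\[
\text{(a) }\ \tfrac13\sqrt q\,\|v\|\le\|V^\top v\|\le3\sqrt q\,\|v\|,\qquad
\text{(b) }\ \|V^\top v\|_\infty\le\ell\,\|v\|,\qquad
\text{(c) }\ \|V\|^2\le1/\tau,
\]
where $\ell=C\sqrt L$ and $\tau=1/(C(d+q))$.
\end{lemma}

\begin{proof}
Let $\hat M=N_0^{-1}\sum_t(y_ty_t^\top+\lambda I)$. After conjugation by $M^{-1/2}$, the summands are positive semidefinite, with mean $I$ and norm at most $2/\lambda$. The matrix Chernoff bound \cite{tropp} gives $M/2\preceq\hat M\preceq2M$ with high probability.

Condition on such $y_1,\dots,y_{N_0}$. The vectors $M^{-1/2}\xi_i$ are then i.i.d.\ centered Gaussians with covariance between $I/2$ and $2I$. Let $V_0$ be the matrix with these columns. By Gaussian and $\chi^2$ tail bounds and (F1), with high probability $V_0$ satisfies (b) and (c), it satisfies (a) with constants $1/2$ and $2$, and its columns have squared norm at most $CdL$.

Thus $u_i^*=M^{-1}\xi_i$ has $\|u_i^*\|_M^2\le CdL$ and $\|u_i^*\|^2\le CdL/\lambda$. Apply Lemma~\ref{lem:solve} with $R^2=CdL/\lambda$, $h=c/(dL)$ and $N=\lceil C'd^2L^3/\lambda\rceil$. For small $c$ and large $C'$, each column of $V-V_0$ has norm at most $1/10$. This proves (a), and it proves (b) and (c) with larger constants.
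\end{proof}

We will apply (a) and (b) with $v=M^{-1/2}x$. By Fubini's theorem and Markov's inequality, outside an event of probability $e^{-20L}$ they hold for all $x$ except on a set of probability $e^{-20L}$. Call $x$ \emph{typical} if it avoids all such exceptional sets in the phase.

The analysis uses $O(T)$ exceptional sets and events, and the quantities that we integrate over them are $O((dT)^5L^5)$. Their total contribution to any expectation is $O(1/T)$. From now on we work outside the exceptional events.

\subsection{One phase}

\begin{lemma}\label{lem:weights}
After the first batch of a phase, $w\ge1$, $\E w(x)\le Cd$, and $w(x)\ge\|x\|_{M^{-1}}$ for typical $x$.
\end{lemma}

\begin{proof}
Let $w_i$ and $M_i$ be the weight and the matrix after $i$ iterations. The weights decrease and stay at least one, so the matrices increase. Initially $w_0=\lambda^{-1/2}\ge\|x\|_{M_0^{-1}}$. By Lemma~\ref{lem:sample}(a) and induction, every typical $x$ satisfies
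\[
\|x\|_{M_{i+1}^{-1}}\le\|x\|_{M_i^{-1}}\le w_{i+1}(x)\le1+9\|x\|_{M_i^{-1}}.
\]
Moreover, $\E[\|x\|_{M_i^{-1}}^2/w_i(x)]=\tr(I-\lambda M_i^{-1})\le d$. By Cauchy--Schwarz,
\[
\E w_{i+1}\le C+9\sqrt{d\,\E w_i}\le\tfrac12\E w_i+Cd.
\]
Since $w_0=2^j$, after $j$ iterations we have $\E w\le Cd$.
\end{proof}

\begin{lemma}\label{lem:est}
In both versions, a completed phase ends with $\|\that-\ts\|_M\le C\sqrt{\lambda L}$.
\end{lemma}

\begin{proof}
The mean actions in the two halves of a test differ by $2\,\E[\psi(x)x]$. By the Azuma--Hoeffding inequality for sub-Gaussian increments, with high probability
\begin{equation}\label{eq:test}
\Big|\textsc{Test}(\psi,\that,N)-\E\big[\psi(x)\ip{x,\ts-\that}\big]\Big|\le C\big(1+\|\ts-\that\|\big)\sqrt{L/N}.
\end{equation}

\emph{Version (i).} Let $f=M^{1/2}(\ts-\that)$ at the start of an iteration. Then $\|\ts-\that\|\le\|f\|/\sqrt\lambda$.

By Lemma~\ref{lem:sample}(b) and Lemma~\ref{lem:weights}, $\psi_i$ is not clipped at typical $x$. So, up to $O(1/T)$,
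\[
\ell\,\E\big[\psi_i(x)\ip{x,\ts-\that}\big]-\lambda\ip{u_i,\that}
=u_i^\top H(\ts-\that)-\lambda\ip{u_i,\that}
=(V^\top f)_i-\lambda\ip{u_i,\ts}.
\]
Lemma~\ref{lem:sample}(b) with $v=\lambda M^{-1/2}\ts$ gives $|\lambda\ip{u_i,\ts}|\le\ell\sqrt\lambda$. Together with \eqref{eq:test} for $N=\lceil CL^2/\lambda\rceil$, this shows that
\[
b=V^\top f+e,\qquad\text{where }\|e\|_\infty\le\|f\|/6+C\sqrt{\lambda L}.
\]
The update replaces $f$ by $f'=f-\tau Vb$. By Lemma~\ref{lem:sample}(c), and then Lemma~\ref{lem:sample}(a) with $v=f$,
\begin{align*}
\|f'\|^2&\le\|f\|^2-2\tau\ip{V^\top f,b}+\tau\|b\|^2
=\|f\|^2-\tau\|V^\top f\|^2+\tau\|e\|^2\\
&\le(1-\tau q/18)\,\|f\|^2+C\tau q\lambda L.
\end{align*}
Initially $\|f\|^2\le2$. Hence $\|f\|^2\le CL$ throughout, and $\|f\|^2\le C\lambda L$ after $CL/(\tau q)=O((1+d/q)L)$ iterations.

\emph{Version (ii).} Since $w\ge1$, the functions $x\mapsto x_i/w(x)$ take values in $[-1,1]$. By \eqref{eq:test} with $N=\lceil CdL/\lambda^2\rceil$, we have $\|b-H\ts\|\le\lambda$. Let $u^*=M^{-1}b$. Then
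\[
u^*-\ts=M^{-1}(b-H\ts-\lambda\ts),
\]
so $\|u^*-\ts\|\le2$ and $\|u^*-\ts\|_M\le2\sqrt\lambda$. Run $\textsc{Solve}$ with $R=3$, $h=\lambda/16$ and $N=\lceil L/\lambda^2\rceil$. Lemma~\ref{lem:solve} gives $\|\that-u^*\|_M\le C\sqrt\lambda$.
\end{proof}

\subsection{Completing the proof}

\emph{Regret.} Let $\rho=C\sqrt{\lambda L}$ be the bound of Lemma~\ref{lem:est}, and use the same constant in the elimination rule. By Lemmas~\ref{lem:weights} and~\ref{lem:est}, every typical $x$ satisfies $|\ip{x,\that-\ts}|\le\rho\,w(x)$.

A survivor that maximizes $\ip{a,\that}$ is never removed, so the set of survivors is never empty. Consider a fresh context for which, in every completed phase, all half-differences of survivors are typical. Each pair of indices is drawn with probability $K^{-2}$, so the other contexts have probability $O(K^2Te^{-20L})=O(1/T)$.

For such a context, an optimal action $a^*$ is never removed. If $a$ survives phase $j$ and $x=(a^*-a)/2$, then $\ip{x,\that}\le\rho\,w(x)$. Hence $\ip{a^*-a,\ts}\le4\rho\,w(x)$. Bounding the maximum over pairs by their sum, the expected regret per round in phase $j+1$ is at most
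\[
4\rho K^2\,\E w(x)+O(1/T)=\tO(K^2d\,2^{-j}).
\]
The same bound holds trivially in the first phase.

In version (i), phase $j$ has at most $Q\,4^j$ rounds with $Q=\tO(d^3)$. Since $\min\{T,Q4^j\}\le2^j\sqrt{QT}$, its regret is $\tO(K^2d^{5/2}\sqrt T)$. In version (ii), phase $j$ has at most $Q\,16^j$ rounds with $Q=\tO(d^2)$. Since $\min\{T,Q16^j\}\le2^jQ^{1/4}T^{3/4}$, its regret is $\tO(K^2d^{3/2}T^{3/4})$. Summing over the $O(\log T)$ phases gives both regret bounds.

\emph{Batches.} While $\textsc{Sample}$ or $\textsc{Solve}$ runs, the policy depends only on earlier phases. The tests of a batch are fixed when that batch starts. So the algorithm obeys the protocol. A phase uses $O((1+d/q)L)$ batches in version (i) and three batches in version (ii).

\emph{Memory.} The weight function and the estimate of a phase are described by $O(L^2)$ vectors. The current subroutine needs $O(q+L)$ further vectors in version (i), and $O(L)$ in version (ii).

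Round every stored number to a multiple of $e^{-CL}$ and truncate it at $e^{CL}$, so that it takes $O(L)$ bits. With high probability, truncation never occurs. Weights and policies are defined from the stored values, so contexts still yield i.i.d.\ vectors $y$. Rounding enters the analysis only additively: in the descent inequality and the average in Lemma~\ref{lem:solve}, and in the values of $\xi_i$, $b$ and $\that$. For large $C$, these errors are at most $e^{-10L}$ and are absorbed by the constants. The total memory is $\tO(qd)$ bits in version (i) and $\tO(d)$ bits in version (ii).\qed

\end{document}
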